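# The Complexity of Stationarity in Linear Heaviside Composite Programs with Coefficients of Arbitrary Signs

Claude

*Autonomous unpublished manuscript*

A Heaviside composite program with coefficients of both signs may have a non-closed feasible set and no stationary point. We determine how the difficulty of computing stationary points depends on these coefficients. The programs considered have a linear objective, a polytope as side constraint, affine inner functions, a given feasible point, and coefficient columns from a fixed finite set $\mathcal A$. For data in general position we prove a dichotomy that covers every $\mathcal A$. A local minimizer on the closure of the feasible set can be found in polynomial time if $\mathcal A$ is *nested*, an explicit condition that combines componentwise order with divisibility. For every other $\mathcal A$ the task is PLS-complete. When $\mathcal A$ has both a positive and a negative entry, deciding whether an epi-stationary point exists is NP-hard in general position and $\Sigma_2^p$-complete for arbitrary data, although the global problem needs only polynomially many calls to an NP oracle.

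*Key words:* Heaviside functions; epi-stationarity; non-closed feasible sets; polynomial local search; complexity dichotomy

---

## 1. Introduction.

This paper concerns the computation of stationary solutions of

$$
\underset{x}{\textbf{minimize}}\ f(x)\quad\textbf{subject to}\quad x\in X\triangleq\Big\{x\in P\ \Big|\ \sum_{j=1}^N a^j\,\mathbf 1_{(0,\infty)}(\phi_j(x))\le b\Big\}. \tag{1}
$$

Here $P\subseteq\mathbb R^n$ is a polytope, $f$ is linear, each $\phi_j$ is affine, and $b$ and the nonzero *columns* $a^j$ belong to $\mathbb R^m$. All data are rational. This is the linear case, with constant multipliers, of the Heaviside composite programs studied in [4, 6]. Nonnegative columns describe systems of sampled chance constraints. Negative entries express logical implications [5] and two-sided requirements, and they can make $X$ non-closed.

Han, Cui and Pang [6] introduced epi-stationarity for problems lacking lower semicontinuity. For (1) it is equivalent to local minimality. They asked whether epi-stationary points can be computed, at least approximately, without a sign condition. They also asked whether non-closedness is a real obstacle, given the power of integer programming. Their lifted formulation addresses the first question in principle, but gives no bound on the work required.

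Some form of approximation is unavoidable. With $P=[-1,1]$, the constraint $-\mathbf 1_{(0,\infty)}(x)\le-1$ gives $X=(0,1]$, on which $f(x)=x$ has no epi-stationary point. We call a local minimizer of $f$ on $\operatorname{cl}X$ *closure stationary*. Such a point exists whenever $X\neq\emptyset$. It is a limit of feasible points, and no nearby feasible point is better. The epi-stationary points are exactly the closure stationary points that belong to $X$.

In the manner of Schaefer's theorem [14], we fix a finite set $\mathcal A\subset\mathbb Q^m\setminus\{0\}$ of admissible columns and let the remaining data vary. An instance includes a point $x^0\in X$, so that finding a feasible point is not part of the task. A column $a$ is *definite* if $a\ge0$ or $a\le0$, and *mixed* otherwise. Absolute values and inequalities of vectors are componentwise.

**Definition 1.** The set $\mathcal A$ is *nested* if

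1. the absolute values of its definite columns are totally ordered;
2. of any two mixed columns, one is an integer multiple of the other;
3. $|a|\le|a'|$ whenever $a$ is mixed and $a'$ is definite.

For data in general position, this condition separates polynomial time from PLS-completeness. Three examples show its content.

- A single constraint is always nested, whatever the signs of its coefficients.
- Two unit-weight chance constraints on separate groups of terms have columns $(1,0)$ and $(0,1)$, which are not nested.
- A two-sided constraint $b_1\le\sum_jw_j\mathbf 1_{(0,\infty)}(\phi_j(x))\le b_2$ has columns $(w_j,-w_j)$. It is nested for the weights $\{1,2,4\}$, but not for the weights $\{2,3\}$.

The closest algorithmic work is that of Zheng, Liu, Wang and Pang [19]. They approximate the terms with the unfavorable sign, solve integer programs, and obtain local optimizers under a local sign-invariance condition. For sampled chance constraints there are difference-of-convex methods [10, 18] and schemes that discard constraints [2]. Hardness results for local solutions are known for quadratic programs [1], piecewise affine functions [16] and second-order stationary points [9]. None of these works classifies (1).

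Several of our tools have precedents. Moving between bases of linear programs by dropping constraints goes back to Matoušek [11], and the perturbation in Lemma 1 to Charnes [3]. Zero-sum arguments are familiar from optimization under congruency constraints [12]. Step 2 of Proposition 2 follows the pattern of Newman's confluence lemma [13]. The gate-by-gate linear description of a circuit is due to Valiant [17].

### 1.1. Organization and contributions.

Section 2 defines general position and collects the geometric facts that we need. The results are as follows.

(A) In Section 3 we give, for each nested $\mathcal A$, a polynomial-time algorithm that finds a closure stationary point no worse than $x^0$ when the data are in general position. It solves only linear programs. The degree of the polynomial depends on $\mathcal A$.

(B) In Section 4 we prove that the same task is PLS-complete for every other $\mathcal A$. Together with (A), this gives Theorem 1.

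(C) In Section 5 we turn to epi-stationary points (Theorem 2). If $\mathcal A$ has both a positive and a negative entry, deciding their existence is NP-hard in general position and $\Sigma_2^p$-complete for arbitrary data. Unless the polynomial hierarchy collapses, local minimization of (1) is therefore harder than global minimization.

## 2. Notations and Background.

The class PLS [8] consists of the search problems that reduce to LOCALOPT (see [7]). In that problem one is given circuits $S:\{0,1\}^\nu\to\{0,1\}^\nu$ and $\Phi:\{0,1\}^\nu\to\{0,\dots,2^\nu-1\}$, and must find a word $y$ with $\Phi(S(y))\le\Phi(y)$. We call such a word *final*. Deciding whether some assignment of the outer variables of a CNF formula has no satisfying extension to the inner variables is $\Sigma_2^p$-complete [15].

For linear $f$, a point $x\in X$ is epi-stationary if $f$ is nonnegative on the tangent cone $\mathcal T(x;X)$ [6, Proposition 5]. For (1) this is equivalent to local minimality, and also to the following condition:

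$$
\text{no }x'\in X\text{ with }f(x')<f(x)\text{ has }\operatorname{sign}\phi_j(x')=\operatorname{sign}\phi_j(x)\text{ for all }j\text{ with }\phi_j(x)\ne0. \tag{2}
$$

Indeed, the segment $(x,x']$ to such an $x'$ lies in $X$ and gives a tangent direction of descent. Conversely, every better feasible point close to $x$ is such an $x'$.

A *node* is a vertex of $P_J\triangleq\{x\in P\mid\phi_j(x)=0,\ j\in J\}$ for some $J\subseteq\{1,\dots,N\}$. The data are in *general position* if $\phi_j$ vanishes at no vertex of $P_J$ whenever $j\notin J$. In complexity statements this property is a promise on the input.

Each $j$ defines two opposite half-spaces, $j^-=\{\phi_j\le0\}$ and $j^+=\{\phi_j\ge0\}$. A *cell* $\sigma$ is a choice of one of them for every $j$, such that the chosen half-spaces have a common point in $P$. We also identify $\sigma$ with this intersection. The *load* of $\sigma$ is $\ell(\sigma)=\sum_{j^+\in\sigma}a^j$, and $\sigma$ is *feasible* if $\ell(\sigma)\le b$.

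The *toll* of a half-space is the change in load caused by leaving it: $a(j^-)=a^j$ and $a(j^+)=-a^j$. For $\Delta\subseteq\sigma$, let $\sigma^\Delta$ be obtained by replacing each member of $\Delta$ by its opposite. Then $\ell(\sigma^\Delta)=\ell(\sigma)+\sum_{h\in\Delta}a(h)$.

**Lemma 1.** (a) One can compute in polynomial time a rational $\varepsilon_0>0$ such that replacing each $\phi_j$ by $\phi_j-\varepsilon^j$ gives general position for all $\varepsilon\in(0,\varepsilon_0]$.

(b) In general position, the functions $\phi_j$ that vanish at a point $x\in P$ have linearly independent gradients along the smallest face of $P$ containing $x$. Moreover, $\operatorname{cl}X$ is the union of the feasible cells.

*Proof.* (a) A vertex $x$ of the perturbed $P_J$ solves a nonsingular linear system. For $j\notin J$, the quantity $\phi_j(x)-\varepsilon^j$ is thus a polynomial in $\varepsilon$ whose coefficients have polynomial size and whose coefficient of $\varepsilon^j$ is $-1$. Cauchy's bound keeps its positive roots above a number of polynomial size.

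(b) Let $A$ index the vanishing functions. A dependence would make some $\phi_j$, $j\in A$, vanish on a nonempty face of $P_{A\setminus\{j\}}$, and hence at a vertex. By independence, the points of a cell at which no $\phi_j$ vanishes are dense in that cell. They belong to $X$ if the cell is feasible. Conversely, every point of $X$ lies in a feasible cell. □

For the rest of this section and in Section 3, we assume general position and that $f$ takes distinct values at distinct nodes. The latter is achieved by adding $\sum_i\varepsilon^ix_i$ to $f$, with $\varepsilon$ of polynomial size and small enough to preserve strict inequalities between nodes. A node that minimizes the new objective over a cell also minimizes the original one, so nothing is lost.

For a set $H$ of half-spaces with a common point in $P$, let $x(H)$ be the unique minimizer of $f$ over their intersection with $P$. The *value* of a cell is $v(\sigma)=f(x(\sigma))$. Its *basis* $B(\sigma)$ consists of the members of $\sigma$ whose boundary contains $x(\sigma)$.

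**Lemma 2.** (a) Exactly one cell $\sigma$ satisfies $x(\sigma)=x(H)$. It has $B(\sigma)\subseteq H$ and $x(\sigma)=x(B(\sigma))$. If $H$ contains no opposite pair, then $H\subseteq\sigma$.

(b) The cells containing $x(\sigma)$ are the $\sigma^\Delta$ with $\Delta\subseteq B(\sigma)$. For each $h\in B(\sigma)$, those with $h\in\Delta$ have a common point at which $f<v(\sigma)$.

*Proof.* The point $x=x(H)$ is a vertex of $P_A$, where $A$ indexes the members of $H$ whose boundary contains $x$. No other $\phi_j$ vanishes at $x$. By Lemma 1(b), for each $j\in A$ there is an edge of $P_{A\setminus\{j\}}$ that crosses $\{\phi_j=0\}$ at $x$. Its endpoints are nodes, so $f$ is strictly monotone on it.

Call the side of hyperplane $j$ on which $f$ increases along this edge *uphill*. The slopes along these edges are the Lagrange multipliers of $x$. Hence $x$ minimizes $f$ over the intersection of $P$ with the uphill half-spaces, and all of these belong to $H$. Let $\sigma$ be the cell containing $x$ that uses them. Every cell that contains $x$ and uses the other side of $j$ contains the initial downhill part of the $j$th edge. Both assertions follow. □

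Let $\mathcal F$ be a family of cells. A *flip* of $\sigma\in\mathcal F$ is a nonempty set $\Delta\subseteq B(\sigma)$ with $\sigma^\Delta\in\mathcal F$. A flip strictly lowers the value. A cell without flips is a *sink* of $\mathcal F$.

If $\sigma$ is a sink of the family of feasible cells, then $x(\sigma)$ is closure stationary. Whether $\Delta$ is a flip in this family depends only on how many of its members have each toll. For fixed $\mathcal A$ there are polynomially many possibilities, so flips can be found in polynomial time. Consequently, the search for a closure stationary point belongs to PLS.

## 3. A Polynomial Algorithm for Nested Columns.

We first prove a general result on finding sinks. We then apply it twice, first to the mixed columns and then to all columns.

### 3.1. A stack algorithm.

Let $\mathcal F$ be a family of cells with a polynomial-time membership test. Give each half-space a *rank* in $\{0,\dots,r\}$. Suppose that, for constants $r$ and $d$, the following hold for every $\sigma\in\mathcal F$.

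**(S1)** For each $G\subseteq B(\sigma)$, one can find in polynomial time a flip contained in $G$, or decide that none exists.

**(S2)** One can find in polynomial time a cell $\sigma'\in\mathcal F$ with $v(\sigma')\le v(\sigma)$ that retains all members of $\sigma$ of positive rank and has no flip consisting only of half-spaces of rank zero.

**(S3)** Let $G\subseteq B(\sigma)$ with $|G|>d$. Suppose that each member of $B(\sigma)\setminus G$ has a positive rank that is at least as large as every rank in $G$. If $\sigma$ has a flip, then it has a flip contained in $G$.

**Proposition 1.** Under (S1)–(S3), given $\sigma_0\in\mathcal F$, one can find in polynomial time a sink of $\mathcal F$ with value at most $v(\sigma_0)$.

*Proof.* Put
$$\mathcal N(H)\triangleq\{\tau\in\mathcal F\mid H\subseteq\tau,\ |B(\tau)\setminus H|\le d\}.$$
By Lemma 2, this family can be listed by computing $x(H\cup E)$ for all sets $E$ of at most $d$ half-spaces. We maintain a cell $\sigma\in\mathcal F$ and a list $H\subseteq\sigma$, with positive and nonincreasing ranks, such that

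$$
v(\tau)>v(\sigma)\quad\text{for all }\tau\in\mathcal N(H')\text{ and all initial segments }H'\text{ of }H, \tag{3}
$$

including the empty segment. To start, take the best cell in $\mathcal N(\emptyset)\cup\{\sigma_0\}$. Stop if it is a sink, and otherwise flip it. Then (3) holds with $H=\emptyset$. Now repeat the following steps.

1. Replace $\sigma$ by the cell in (S2). Stop if it is a sink.
2. Choose $h\in B(\sigma)\setminus H$ of largest rank $\rho$. Delete from $H$ all members of rank less than $\rho$.
3. If (3) holds with $h$ appended to $H$, append it. Otherwise let $\tau$ be the best cell in $\mathcal N(H\cup\{h\})$, so that $v(\tau)\le v(\sigma)$. If $\tau\ne\sigma$, replace $\sigma$ by $\tau$. If $\tau=\sigma$, apply a flip contained in $B(\sigma)\setminus H$.

By (3), the set $B(\sigma)\setminus H$ always has more than $d$ members. In step 2 we have $\rho>0$, since otherwise (S3) would give a flip excluded by step 1. The flip in step 3 exists by (S3). The value of $\sigma$ never increases and $H\subseteq\sigma$ is preserved, so (3) is preserved.

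To bound the number of iterations, let $H_k$ be the initial segment of $H$ formed by its members of rank at least $k$. Over all sets $E$ with $|E|\le d+1$ for which $x(H_k\cup E)$ exists, let $\mu_k$ be the number with $f(x(H_k\cup E))\ge v(\sigma)$ plus the number with $f(x(H_k\cup E))>v(\sigma)$.

An iteration leaves $H_k$ unchanged for $k>\rho$, and so does not decrease $\mu_k$ for these $k$. If it appends $h$, then $|H_\rho|$ increases. Otherwise $H_\rho$ is unchanged and $\mu_\rho$ increases, because $x(\tau)=x(H_\rho\cup E)$ for some $E$ with $|E|\le d+1$. Thus
$$(|H_r|,\mu_r,\dots,|H_1|,\mu_1)$$
increases lexicographically. Each of its $2r$ entries is polynomially bounded. □

### 3.2. Mixed columns.

Suppose that $\mathcal A$ is nested and that all its columns are mixed. They then have the form $\pm w\alpha$, where $\alpha$ is a fixed mixed vector and the *weight* $w$ belongs to a finite set $\mathcal W$ of positive integers, totally ordered by divisibility. Let $W=\max\mathcal W$. Write $\ell(\sigma)=c(\sigma)\alpha$, and measure tolls in units of $\alpha$. A cell is feasible exactly when the integer $c(\sigma)$ lies in an interval $I=\{c_-,\dots,c_+\}$.

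We use two elementary facts.

**(Z1)** Any $W$ integers include a nonempty subfamily whose sum is divisible by $W$.

**(Z2)** For an integer $k\ge1$, any family of weights with sum at least $kW$ has a subfamily with sum exactly $kW$.

For (Z1), compare partial sums modulo $W$. For (Z2), add the weights in decreasing order. Each new weight divides both the current sum and $kW$, so the sum cannot jump over $kW$.

We would like to drop one end of $I$ and apply Proposition 1. The difficulty is that the resulting sink may violate the end that was dropped. The proof below identifies which end can safely be dropped.

**Proposition 2.** In this setting, given a feasible cell $\sigma_0$, one can find in polynomial time a sink of the family of feasible cells with value at most $v(\sigma_0)$.

*Proof.* Call a cell *modular* if $c(\sigma)\in I+W\mathbb Z$, and call a sink of this family a *modular sink*. By (Z1), a modular sink has $|B(\sigma)|<W$, so all modular sinks can be listed. If one of them is feasible and has value at most $v(\sigma_0)$, we return it.

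Assume that this does not happen, and consider from now on only cells of value at most $v(\sigma_0)$. Label a modular sink $+$ if $c>c_+$, and $-$ if $c<c_-$.

*Step 1: descent.* A *$t$-walk* is a sequence of modular cells in which consecutive cells have a common point with $f\le t$. From any modular cell $\sigma$ we compute a $v(\sigma)$-walk to a modular sink, as follows.

Start at $x(\sigma)$ with $E=\emptyset$, and move along the segment toward the minimizer $z$ of $f$ on $P_E$. Suppose that the segment is about to leave the current cell through hyperplane $j$.

- If $E$ contains fewer than $W$ hyperplanes of the same weight as $j$, add $j$ to $E$, recompute $z$, and continue from the current point.
- Otherwise cross $j$, and choose the sides of those $W$ hyperplanes anew so that $c$ keeps its residue modulo $W$. This is possible because any number of them, from $0$ to $W$, can be given the side $+$.

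There are at most $|\mathcal W|W+1$ segments, and each crosses a hyperplane at most once. We arrive at $z$ in a modular cell.

By Lemma 2, $z=x(\tau)$ for some cell $\tau$. If $\tau$ is the only modular cell containing $z$, it is a modular sink. Otherwise a modular cell containing $z$ has value less than $f(z)$, and we start again from that cell. There are polynomially many possible points $z$, and none recurs. The procedure therefore takes polynomial time.

Extend the labels to a function $\lambda$ on modular cells. If $\sigma$ is not a modular sink, apply a modular flip chosen by a fixed rule, run the descent from the resulting cell, and let $\lambda(\sigma)$ be the label of the sink reached.

*Step 2: making the label consistent.* Call a point $x(\tau)$ *split* if two modular cells containing it have different labels. If two cells share a point with $f\le t$, then by Lemma 2(a) they share a point $x(\tau)$ with $v(\tau)\le t$. Hence $\lambda$ is constant along every $t$-walk, provided that no split point has value at most $t$.

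We claim that the lowest split point $x(\tau)$, if there is one, has $|B(\tau)|<3W$. Suppose not. Call $\Delta\subseteq B(\tau)$ *good* if it is nonempty and $\tau^\Delta$ is modular. By Lemma 2(b), intersecting good sets give the same label. By (Z1), every good set contains a good set with at most $W$ members.

Two good sets $\Delta,\Delta'$ of that size miss at least $W$ members of $B(\tau)$. Among these is a nonempty set $\Gamma$ whose total toll is divisible by $W$. The sets $\Delta\cup\Gamma$ and $\Delta'\cup\Gamma$ are good and intersect. Thus all good sets give the same label.

If $\tau$ itself is modular, it is not a modular sink. Its label is then that of a sink joined to some $\tau^\Delta$, with $\Delta$ good, by a $v(\tau^\Delta)$-walk. Since $v(\tau^\Delta)<v(\tau)$, we get $\lambda(\tau)=\lambda(\tau^\Delta)$. So $x(\tau)$ is not split, and the claim is proved.

We can therefore find the lowest split point $x(\tau)$ by enumeration. If there is none, put $\sigma_1=\sigma_0$. Otherwise, joining two descents gives a $v(\tau)$-walk from a sink labeled $-$ to a sink labeled $+$. Either this walk contains a feasible cell, or it contains consecutive cells $\sigma',\sigma''$ with $c(\sigma')<c_-$ and $c(\sigma'')>c_+$.

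In the second case write $c(\sigma')=i-kW$, with $i\in I$ and $k\ge1$. The positive tolls in $\sigma'\setminus\sigma''$ have sum greater than $kW$. By (Z2), reversing some of these half-spaces gives a feasible cell that contains $\sigma'\cap\sigma''$, the latter understood as a subset of $P$.

In both cases we obtain a feasible cell of value at most $v(\tau)$. Return it if it has no feasible flip. Otherwise flip it to obtain $\sigma_1$. We now have a feasible cell $\sigma_1$ such that no split point has value at most $v(\sigma_1)$.

*Step 3: a one-sided problem.* Replacing $\alpha$ by $-\alpha$ if necessary, assume that $\lambda(\sigma_1)=+$. Let
$$\mathcal F\triangleq\{\sigma\text{ modular}\mid c(\sigma)\le c_+,\ v(\sigma)\le v(\sigma_1),\ \lambda(\sigma)=+\}.$$
For $\sigma\in\mathcal F$ the point $x(\sigma)$ is not split. Hence a nonempty $\Delta\subseteq B(\sigma)$ is a flip exactly when $\sigma^\Delta$ is modular and $c(\sigma^\Delta)\le c_+$. This gives (S1).

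Give all negative tolls rank $1$, and give the positive tolls ranks $2,3,\dots$ in increasing order. Then (S2) is trivial. We verify (S3) with $d=2|\mathcal W|W$. The set $G$ has $W$ members with the same toll.

- If this toll is $-w$, then $W/w$ of these members form a flip.
- If it is $+w$, every member of $B(\sigma)\setminus G$ has a positive toll divisible by $w$. Take a flip not contained in $G$. Let $u>0$ be the total toll of those of its members that lie outside $G$ or have toll $w$. Replace them by $k$ members of $G$ with toll $w$, where $1\le k\le W/w$ and $kw\equiv u\pmod W$. Since $kw\le u$, the result is a flip contained in $G$.

Proposition 1 now yields a sink $\sigma$ of $\mathcal F$. Suppose that $c(\sigma)<c_-$, so that $c(\sigma)\le c_+-W$. A modular flip of $\sigma$ with $c(\sigma^\Delta)>c_+$ has total toll greater than $W$. By (Z2) we can remove members of total toll $W$ and retain a nonempty modular flip. Repeating this produces a flip in $\mathcal F$, which is impossible.

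Thus $\sigma$ would be a modular sink labeled $-$, contrary to $\sigma\in\mathcal F$. Hence $\sigma$ is feasible. Every feasible flip of $\sigma$ would be a flip in $\mathcal F$, so there is none. □

### 3.3. All nested columns.

**Proposition 3.** Let $\mathcal A$ be nested. For data in general position, a closure stationary point $\bar x$ with $f(\bar x)\le f(x^0)$ can be computed in polynomial time.

*Proof.* We apply Proposition 1 to the family of feasible cells, starting from one that contains $x^0$. The nonnegative tolls are totally ordered; give them ranks $1,\dots,r$ in increasing order. All other tolls receive rank zero. Property (S1) was noted in Section 2.

Property (S3) holds with $d=0$. Let $\Delta$ be a flip. Tolls outside $G$ are nonnegative, so $\Delta\cap G$ is a flip if it is nonempty. Otherwise choose $h\in\Delta$ and $g\in G$. Then $\{h\}$ is a flip. Moreover $a(g)\le a(h)$, by the choice of ranks and condition 3 of Definition 1. Hence $\{g\}$ is a flip.

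For (S2), let $H^+$ consist of the members of $\sigma$ of positive rank. Form a subproblem as follows: add $H^+$ to the constraints defining $P$, retain only the terms with mixed columns, and subtract from $b$ the load of the other terms in $\sigma$. The nodes of this subproblem are nodes of the original one, and it is in general position. Starting from the restriction of $\sigma$, Proposition 2 gives a sink $H'$. If there are no mixed terms, take $H'=\emptyset$.

Let $\sigma'$ be the cell with $x(\sigma')=x(H^+\cup H')$. Then $\sigma'\supseteq H^+\cup H'$ and $v(\sigma')\le v(\sigma)$. On terms with definite columns, $\sigma'$ differs from $\sigma$ only by leaving half-spaces with nonpositive tolls. It is therefore feasible.

If $\sigma'$ does differ on these terms, it has more members of positive rank, and we repeat the construction. This happens at most $N$ times. Otherwise the members of $B(\sigma')$ of rank zero form the basis of the sink $H'$, and they contain no flip. □

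## 4. Hardness for All Other Columns.

Failure of nestedness has the following consequence, which is all that the reduction uses.

**Lemma 3.** If $\mathcal A$ is not nested, there exist $\alpha,\beta\in\mathcal A\cup(-\mathcal A)$ such that, for integers $p,q\ge-1$,

$$
p\alpha+q\beta\le0\quad\Longrightarrow\quad p\le0\text{ and }q\le0. \tag{4}
$$

*Proof.* If condition 1 fails, take incomparable $\alpha,\beta\ge0$. A row with $\alpha_i>\beta_i$ excludes $p\ge1$, and the case $q\ge1$ is symmetric.

If condition 3 fails, choose $\beta\ge0$ and a mixed $\alpha$ with $\alpha_i>\beta_i$ in some row. That row excludes $p\ge1$. For $q\ge1$, a positive entry of $\beta$ excludes $p=0$, and a negative entry of $\alpha$ excludes $p=-1$.

Suppose that condition 2 fails. If the two mixed columns are parallel, choose signs so that $\beta=\kappa\alpha$ with $\kappa>0$. The inequality in (4) then means $p+\kappa q=0$. Since neither $\kappa$ nor $1/\kappa$ is an integer, (4) follows.

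If the two columns are linearly independent, the cone $\{(p,q)\in\mathbb R^2\mid p\alpha+q\beta\le0\}$ is convex and pointed, and it meets the axes only at the origin. Its nonzero points therefore lie in one open quadrant. A choice of signs makes this the negative quadrant. □

### 4.1. Encoding a local search on a cube.

Fix an instance $(S,\Phi)$ of LOCALOPT. We use $L=8\nu+1$ coordinates. One is the *gate*. The others form four *registers* $Z_0,\dots,Z_3$ of size $2\nu$, indexed modulo $4$. A corner of $[0,1]^L$ is identified with the set $T$ of its coordinates equal to one.

Let $Z_i[y]\subset Z_i$ be the $\nu$-element code of a word $y$, with one coordinate for each position and bit value. Put $Z_i^+[y]=Z_{i+1}[S(y)]$ if $y$ is not final, and $Z_i^+[y]=\emptyset$ otherwise.

Call $T$ *$i$-ready* if $|T\cap Z_{i+1}|=\nu$ and $T\cap Z_{i+3}=\emptyset$. Call $T$ *$(i,y)$-valid* if
$$T\cap Z_i=Z_i[y],\qquad T\cap Z_{i+1}\subseteq Z_i^+[y],\qquad T\cap Z_{i+2}=\emptyset,\qquad|T\cap Z_{i+3}|<\nu,$$
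and the gate equals $i\bmod2$ only if $T$ is $i$-ready. A valid corner determines $(i,y)$. It is *final* if $y$ is final.

At an $(i,y)$-valid corner, every coordinate has a *target*. The target is $1$ on $Z_i^+[y]$ and $0$ on all other register coordinates. The target of the gate is $i\bmod2$ if $T$ is $i$-ready, and $(i+1)\bmod2$ otherwise. A coordinate is *settled* if it equals its target.

The gate is always *open*. The coordinates of $Z_k$ are open when the gate equals $k\bmod2$.

**Lemma 4.** Every valid nonfinal corner has an open unsettled coordinate. Changing any such coordinate gives a valid corner at which it is settled.

*Proof.* Let $T$ be $(i,y)$-valid. Suppose first that the gate equals $(i+1)\bmod2$. If $T$ is not $i$-ready, the open unsettled coordinates are the missing members of $Z_i^+[y]$ and the members of $T\cap Z_{i+3}$. If $T$ is $i$-ready, the only one is the gate. Each of these changes preserves $(i,y)$-validity and settles the changed coordinate.

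If the gate equals $i\bmod2$, then $T$ is $i$-ready, and the open unsettled coordinates are those of $Z_i[y]$. Removing one gives an $(i+1,S(y))$-valid corner at which its target is zero. □

For a corner $T$, put $U_T=\{x\in[0,1]^L\mid\|x-T\|_\infty\le\delta\}$.

**Lemma 5.** One can construct in polynomial time a rational $\delta\in(0,\frac18]$ and convex functions $F,C:[0,1]^L\to\mathbb R$, each given as the value function of a linear program, with the following properties.

(a) If $T$ is valid, then $C\le0$ on $U_T$. If $T$ is not valid, then $C>0$ on $U_T$.

(b) Suppose that $C(x)\le0$ and that $x$ is within $\delta$ of $T$ in every coordinate except possibly $l$. Then an endpoint of the edge through $T$ in direction $l$ is valid.

(c) If $T$ is valid, then on $U_T$ the function $F$ strictly decreases when any one coordinate moves toward its target at $T$.

*Proof.* We first interpolate circuits. Let a circuit with at most $s$ NAND gates compute a nonnegative integer $h(T)$ in binary. For a gate with inputs $u,u'$ and output $z$, impose
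$$z\ge1-u,\qquad z\ge1-u',\qquad z\le2-u-u',\qquad 0\le z\le1.$$
A gate at most doubles the distance from the correct Boolean values. On an input $x'$ in the unit cube, the linear form $o(z)$ representing the output is thus within $\Lambda\|x'-T\|_\infty$ of $h(T)$, where $\Lambda=4^s$. Define
$$\widehat h(x)\triangleq\min\{o(z)+\Lambda\|x-x'\|_\infty\},$$
where the minimum is over all $(x',z)$ satisfying these constraints. This function is convex and $\Lambda$-Lipschitz, and it agrees with $h$ at the corners. We use only the coordinates on which the circuit depends, and one value of $\Lambda$ for all circuits. Set
$$M=2^\nu+\Lambda+2,\qquad\varepsilon=\frac1{100\nu\Lambda},\qquad\delta=\frac1{8(2\nu M+\Lambda)}.$$

Let $h_0$ indicate that a corner is invalid. For $1\le l\le L$, let $h_l$ indicate that both endpoints of its edge in direction $l$ are invalid; this does not depend on coordinate $l$. Since $\Lambda\delta\le\frac18$, the function $C=\max_{0\le l\le L}\widehat h_l-\frac12$ satisfies (a) and (b).

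For $l\notin Z_i$, let $t_{il}(T)$ be the target of $l$ computed with the index $i$. For a register coordinate it depends only on $T\cap Z_i$, and we take it to be zero if this set is not a code. For the gate it depends only on the register coordinates. Put
$$\eta_{il}(x)=\max\big\{x_l+3\,\widehat{(1-t_{il})}(x),\ -x_l+3\,\widehat{t_{il}}(x)\big\}.$$
On $U_T$ we have $0\le\eta_{il}\le5$. The first expression is the larger when $t_{il}(T)=0$, and the second is the larger when $t_{il}(T)=1$.

Let $\Psi_i(T)=2^\nu-\Phi(y)$ if $T\cap Z_i=Z_i[y]$, and let $\Psi_i(T)=0$ if $T\cap Z_i$ is not a code. Define $F=\max_iF_i$, where
$$F_i(x)=M\Big(\sum_{l\in Z_i}x_l-\nu\Big)+\widehat\Psi_i(x)+\varepsilon\sum_{k\ne i}\sum_{l\in Z_k}\eta_{il}(x)+\varepsilon^2\eta_{i,\mathrm{gate}}(x).$$
On $U_T$,
$$-\tfrac18\ \le\ F_k-M(|T\cap Z_k|-\nu)-\Psi_k(T)\ \le\ \tfrac58 .$$

Let $T$ be $(i,y)$-valid. Then $F_i>0$ on $U_T$, whereas $F_k<0$ there if $|T\cap Z_k|<\nu$. The only other register that can contain $\nu$ members of $T$ is $Z_{i+1}$, and in that case $\Psi_{i+1}(T)\le\Psi_i(T)-1$. Hence $F=F_i$ on $U_T$.

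It remains to check slopes on $U_T$. In the gate, the slope is $\pm\varepsilon^2$ with the required sign. In a register coordinate outside $Z_i$, the slope $\pm\varepsilon$ of its own term dominates the contribution of the gate term, which is at most $3\Lambda\varepsilon^2$. In a coordinate of $Z_i$, whose target is zero, the slope is at least $M-\Lambda-1>0$. This proves (c). □

### 4.2. The reduction.

**Proposition 4.** If $\mathcal A$ is not nested, then finding a closure stationary point is PLS-hard, for data in general position and with a feasible point given.

*Proof.* Minimize $F$ over $\{x\in[0,1]^L\mid C(x)\le0\}$. With the auxiliary variables of Lemma 5, bounded by numbers of polynomial size, this is a linear objective over a polytope. Segments in $x$ lift to segments in that polytope, so we suppress the auxiliary variables.

For each coordinate introduce the *low* half-space $x_l\le\delta/2$ and the *high* half-space $x_l\ge1-\delta/2$. Use Lemma 1(a) to obtain general position, moving these thresholds by less than $\delta/4$. In a cell, each coordinate is low, high or *middle*.

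Take $\alpha,\beta$ from Lemma 3. Both half-spaces of a coordinate in an even register get toll $\alpha$, and both half-spaces of a coordinate in an odd register get toll $\beta$. The low half-space of the gate gets toll $\alpha$, and its high half-space gets toll $\beta$. These tolls are realized with columns in $\mathcal A$ by choosing the signs of the $\phi_j$.

Let $b$ be the common load of the sign patterns in which only the gate is middle. Every cell has load $b+p\alpha+q\beta$, where
$$
\begin{aligned}
p&=\#\{\text{middle coordinates in even registers}\}-[\text{gate is low}],\\
q&=\#\{\text{middle coordinates in odd registers}\}-[\text{gate is high}].
\end{aligned}
$$
By (4), a feasible cell either has no middle coordinate, or has exactly one, which is open. Every cell of the second kind has $p=q=0$ and is feasible.

The corner with $Z_0[0]$ as its register contents and with gate equal to one is valid. If it is final, LOCALOPT is already solved. Otherwise the midpoint of an edge supplied by Lemma 4 gives $x^0\in X$.

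Let $x$ be closure stationary, and choose a feasible cell $\sigma$ containing it. We show that $x$ is within $\delta$ of a valid final corner in all coordinates but at most one. Such a corner can be recovered in polynomial time and solves LOCALOPT. Suppose that there is no such corner.

If $\sigma$ has no middle coordinate, let $T$ be its corner. This corner is valid by Lemma 5(a).

If $\sigma$ has a middle coordinate $l$, then Lemmas 5(b) and 4 give a valid endpoint $T$ of the corresponding edge at which $l$ is settled. Move $x_l$ toward its value at $T$. By convexity and Lemma 5(a), the inequality $C\le0$ is preserved. By convexity and Lemma 5(c), the objective strictly decreases. So $x_l$ must already be at the threshold adjacent to $T$.

In both cases, $T$ is valid and nonfinal, $x\in U_T$, and $x$ lies in all the low and high half-spaces that contain $T$. Choose an open unsettled coordinate $l'$ at $T$, and move $x_{l'}$ slightly toward its target. The point remains in $U_T$, and $F$ strictly decreases.

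If $x_{l'}$ was not at its threshold, the point stays in $\sigma$. Otherwise it enters the cell whose only middle coordinate is $l'$, and this cell is feasible. Either possibility contradicts closure stationarity. □

Propositions 3 and 4, together with the membership in PLS noted in Section 2, give the classification.

**Theorem 1.** Fix a finite set $\mathcal A\subset\mathbb Q^m\setminus\{0\}$. Consider instances of (1) in general position, with columns in $\mathcal A$ and a given point $x^0\in X$.

(a) If $\mathcal A$ is nested, a closure stationary point $\bar x$ with $f(\bar x)\le f(x^0)$ can be computed in polynomial time.

(b) If $\mathcal A$ is not nested, computing a closure stationary point is PLS-complete. □

## 5. Epi-stationarity.

If all columns are nonnegative, then $X$ is closed and Theorem 1 applies directly to epi-stationary points. If all columns are nonpositive, then $X$ is open in $P$, and the epi-stationary points are the minimizers of $f$ on $P$ that belong to $X$.

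In the remaining case, fix a column $a\in\mathcal A$ with a positive entry and a column $a'\in\mathcal A$ with a negative entry $a'_i$. These columns may coincide.

**Proposition 5.** In this case, deciding whether (1) has an epi-stationary point is NP-hard, for data in general position and with a feasible point given.

*Proof.* Take a CNF formula with $k$ variables and $q$ clauses. Introduce $u_\lambda\in[0,1]$ for each literal $\lambda$ and $z_D\in[0,1]$ for each clause $D$. Define $P$ by
$$u_\lambda+u_{\neg\lambda}\le1,\qquad z_D\ge u_\lambda\quad(\lambda\in D),$$
and minimize $\sum u_\lambda+\sum z_D$.

For each literal, use a term with column $a$ and function $\frac34-\theta_\lambda-u_\lambda$. Add $M>k|a_i|/|a'_i|$ further terms with column $a'$ and functions
$$\sum_Dz_D-\tfrac34\big(q-\tfrac12\big)-\theta_e,\qquad e=1,\dots,M.$$
The numbers $\theta\in(0,1/(8q))$ are supplied by Lemma 1(a). Put $b=ka+Ma'$.

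At every point of $P$, between $k$ and $2k$ literal functions are positive. Row $i$ therefore forces at least one of the further functions to be positive at a feasible point. Any truth assignment $u$, together with $z_D=1$ for all $D$, is feasible.

Suppose that $(u,z)$ is epi-stationary. If $u_\lambda\notin\{0,\frac34-\theta_\lambda\}$, we can decrease $u_\lambda$ slightly without changing any Heaviside term. The same holds for $z_D$ if $z_D>\max_{\lambda\in D}u_\lambda$. So neither situation occurs. If some $z_D$ were zero, then $\sum z_D\le\frac34(q-1)$, and none of the further functions would be positive. Hence the literals with $u_\lambda>0$ meet every clause. They are consistent, because each has $u_\lambda>\frac12$.

Conversely, take a satisfying assignment. Put $u_\lambda=\frac34-\theta_\lambda$ for true literals, $u_\lambda=0$ for false literals, and $z_D=\max_{\lambda\in D}u_\lambda$. All $M$ further functions and the $k$ functions of the false literals are positive, and they stay positive nearby. The load is $b$. Since $a$ has a positive entry, no other literal function can become positive at a nearby feasible point. No coordinate can therefore decrease, and $(u,z)$ is a local minimizer. □

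**Proposition 6.** For the same sets $\mathcal A$, without general position, deciding whether (1) has an epi-stationary point is $\Sigma_2^p$-complete, even with a feasible point given. In contrast, polynomially many calls to an NP oracle suffice to compute $\inf_Xf$, decide whether it is attained, and find a global minimizer if it is.

*Proof.* The tangent cone of $X$ is constant on each relatively open face of the arrangement formed by the $\phi_j$ and the inequalities defining $P$. Each such face contains a point of polynomial size. For this point, a violation of (2) has a certificate of polynomial size. This proves membership in $\Sigma_2^p$.

The existence of $x\in X$ with $f(x)\le t$ is an NP question, and $\inf_Xf$ is the value of a node. Binary search gives the infimum, and one more question decides attainment. If it is attained, fixing the signs of the $\phi_j$ one at a time gives a minimizer.

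For hardness, take a CNF formula with $k$ outer and $k'$ inner variables. Use nonnegative variables $u_\lambda$ for outer literals and $w_\mu$ for inner literals, and a variable $t\in[0,1]$. Impose
$$u_\lambda+u_{\neg\lambda}=1,\qquad w_\mu+w_{\neg\mu}=t,\qquad\sum_{\lambda\in D}u_\lambda+\sum_{\mu\in D}w_\mu\ge t\quad\text{for every clause }D,$$
and minimize $-t$.

Let $K=k'+1$. With column $a$, use $K$ copies of each $\mathbf 1_{(0,\infty)}(u_\lambda)$ and one copy of each $\mathbf 1_{(0,\infty)}(w_\mu)$. With column $a'$, use $M>3(Kk+k')|a_i|/|a'_i|$ copies of $\mathbf 1_{(0,\infty)}(1-t)$. Put
$$b=Ma'+\max\{Kk\,a,\ (Kk+k')a\},$$
where the maximum is componentwise.

Row $i$ excludes $t=1$. For $t<1$, at least $Kk$ of the terms assigned column $a$ equal one, and feasibility means that at most $Kk+k'$ do. Thus $u$ is a truth assignment, and either $t=0$, or $0<t<1$ and $(u,w/t)$ satisfies the formula. Every outer assignment with $t=0$ is feasible.

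A feasible point with $t>0$ is improved by scaling $(w,t)$. A feasible point with $t=0$ is a local minimizer exactly when $u$ has no satisfying extension. □

**Theorem 2.** Fix a finite set $\mathcal A\subset\mathbb Q^m\setminus\{0\}$ that has a positive entry. Consider instances of (1) with columns in $\mathcal A$ and a given feasible point.

(a) Suppose that $\mathcal A$ has no negative entry. For data in general position, an epi-stationary point can be computed in polynomial time if the columns are totally ordered. Otherwise the task is PLS-complete.

(b) Suppose that $\mathcal A$ has a negative entry. Deciding whether an epi-stationary point exists is NP-hard for data in general position, and $\Sigma_2^p$-complete for arbitrary data. □

**Remark 1.** In the construction of Proposition 6, every inner function is nonnegative on $P$. After introducing a separate variable for each term, the case $\mathcal A=\{1,-1\}$ becomes a single affine sparsity constraint [5] with coefficients $\pm1$. Unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$, no polynomial-time method with an integer programming oracle can return an epi-stationary point of such a problem whenever one exists. Indeed, one further oracle call would check its output. Such a method does exist for global minimizers. In this sense, non-closedness is a real obstacle for integer programming in the local problem, but not in the global one.

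**Remark 2.** General position cannot be omitted from Theorem 1(a), even for $\mathcal A=\{1\}$. In the construction of Proposition 6, omit the outer variables and the terms with column $a'$. The feasible set is then closed. If the formula is satisfiable, every local minimizer has $t=1$ and displays a satisfying assignment, so finding one is NP-hard. Lemma 1(a) restores general position by an arbitrarily small change of the thresholds, but Theorem 1(a) then concerns the perturbed problem.

## References

[1] Ahmadi, A. A. and Zhang, J. (2022). On the complexity of finding a local minimizer of a quadratic function over a polytope. *Mathematical Programming*, 195:783–792.

[2] Campi, M. C. and Garatti, S. (2011). A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality. *Journal of Optimization Theory and Applications*, 148:257–280.

[3] Charnes, A. (1952). Optimality and degeneracy in linear programming. *Econometrica*, 20:160–170.

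[4] Cui, Y., Liu, J., and Pang, J.-S. (2023). The minimization of piecewise functions: Pseudo stationarity. *Journal of Convex Analysis*, 30.

[5] Dong, H., Ahn, M., and Pang, J.-S. (2019). Structural properties of affine sparsity constraints. *Mathematical Programming*, 176:95–135.

[6] Han, S., Cui, Y., and Pang, J.-S. Analysis of a class of minimization problems lacking lower semicontinuity. *Mathematics of Operations Research*.

[7] Hollender, A. and Zampetakis, M. (2023). The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157.

[8] Johnson, D. S., Papadimitriou, C. H., and Yannakakis, M. (1988). How easy is local search? *Journal of Computer and System Sciences*, 37:79–100.

[9] Kontogiannis, A., Panageas, I., and Pollatos, V. (2026). The computational complexity of avoiding strict saddle points in constrained optimization. arXiv:2604.02285.

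[10] Li, Z., Jiang, N., and Jiang, R. (2026). Solving chance constrained programs via a penalty based difference of convex approach. arXiv:2603.13129.

[11] Matoušek, J. (1995). On geometric optimization with few violated constraints. *Discrete & Computational Geometry*, 14:365–384.

[12] Nägele, M., Sudakov, B., and Zenklusen, R. (2019). Submodular minimization under congruency constraints. *Combinatorica*, 39:1351–1386.

[13] Newman, M. H. A. (1942). On theories with a combinatorial definition of "equivalence". *Annals of Mathematics*, 43:223–243.

[14] Schaefer, T. J. (1978). The complexity of satisfiability problems. In *Proceedings of the 10th ACM Symposium on Theory of Computing*, pages 216–226.

[15] Stockmeyer, L. J. (1976). The polynomial-time hierarchy. *Theoretical Computer Science*, 3:1–22.

[16] Tian, L. and So, A. M.-C. (2025). Testing approximate stationarity concepts for piecewise affine functions. arXiv:2501.03224.

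[17] Valiant, L. G. (1982). Reducibility by algebraic projections. *L'Enseignement Mathématique*, 28:253–268.

[18] Wang, P., Jiang, R., Kong, Q., and Balzano, L. (2023). A proximal DC algorithm for sample average approximation of chance constrained programming. arXiv:2301.00423.

[19] Zheng, K., Liu, J., Wang, Y., and Pang, J.-S. (2026). Solving constrained affine Heaviside composite optimization problems by a progressive IP approach. arXiv:2605.06020.
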